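# Robust Polychoric Correlation Is NP-Hard, and a Square-Root Barrier for Disparity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum disparity estimators protect models for categorical data by limiting the influence of cells that occur too often. The clipped estimator of Welz (2024) is reported to cost no more than maximum likelihood. I show that, unless P = NP, its global minimizer cannot be computed in polynomial time when the number of categories is part of the input. For every tuning constant $c\in(1,\infty)$ and every small enough rational contamination fraction $\varepsilon$, it is NP-hard to decide whether the robust polychoric correlation is above $\kappa\varepsilon$ or below $-\kappa\varepsilon$, where $\kappa>0$ depends only on $c$. This holds even for tables that are $\varepsilon$-contaminations of the model with zero correlation. I then ask how much downweighting is affordable in the two-way independence model, on arbitrary tables. Every smooth convex disparity whose residual adjustment function, measured from its value at an empty cell, is nonzero and $o(\sqrt x)$ for both small and large residuals $x$ is NP-hard to fit, even up to a constant parameter error. The growth condition is sharp: replacing the clip by a square-root tail gives a convex program.

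KEYWORDS: Minimum disparity estimation, polychoric correlation, contamination, computational complexity
JEL CODES: C13, C35, C61, C63.

## 1 Introduction

Questionnaire data rarely follow a model exactly, because some respondents answer without reading the questions. Minimum disparity estimators (Lindsay, 1994) guard against this by downweighting cells that are more frequent than the model predicts. Welz (2024) applies the clipped loss of Ruckstuhl & Welsh (2001) to general categorical models, with polychoric correlation as the leading case. He reports efficiency at the model, robustness, and the time complexity of maximum likelihood (ML). The argument for the last property is that one evaluation of either loss takes time linear in the number of cells. The estimator is defined as a global minimizer, however, so the relevant cost is that of minimization.

I give two lower bounds on this cost. The first concerns the polychoric model: even the sign of the estimated correlation is NP-hard to determine. The difficulty is not one of numerical precision or of grossly misspecified data. The contamination fraction can be an arbitrarily small constant, and the two possible answers differ by a constant multiple of that fraction.

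The second bound shows that a gentler cap does not help. In the independence model, where ML has a closed form, hardness extends to residual adjustment functions that grow more slowly than a square root, under a mild condition at empty cells. Square-root growth itself can be had from a convex program, with a loss that still equals the likelihood loss near the model.

These are worst-case results for tables of growing size, so they do not concern a fixed $5\times5$ table. They also do not exclude fast robust estimators that are defined in another way.

This paper ties into two strands of literature. The first is disparity estimation for categorical data. Welz et al. (2024) develop the polychoric estimator and repeat the claim of no additional cost. Welz (2026) extends the theory and makes explicit that only global minimizers qualify. Wei et al. (2026) adapt such estimators to complex surveys. I am not aware of a computational lower bound for any of these estimators.

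The second strand is the complexity of robust fitting. Bernholt (2006) proves hardness for high-breakdown estimators such as least trimmed squares. The closest results are the NP-hardness of rank-one matrix underapproximation (Gillis & Glineur, 2010) and of rank-one $\ell_1$ approximation (Gillis & Vavasis, 2018). Their objectives differ from the ones here, which are smooth and, for the clipped loss, equal to the likelihood near the model. On the tractable side, Lapidoth & Pfister (2019) show that fitting a product distribution in Rényi divergence is convex for orders of at least $1/2$, and may have several solutions below that order. Proposition 1 is a direct extension of their convexity observation.

Section 2 describes the framework, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A. I write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\alpha(H)$ for the size of a largest independent set in a graph $H$.

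## 2 Setup and modeling framework

### 2.1 Tables and models

A sample of $N$ responses to two items gives a table $f=(f_{ij})$ of relative frequencies with $m$ cells. Polynomial time means polynomial in $m$ and $N$.

I parametrize the polychoric model by $\theta=(\varrho,a,b)$, where $\varrho\in[-1,1]$, and $a$ and $b$ are the vectors of row and column probabilities. Divide $[0,1]$ into consecutive intervals $I_i$ of lengths $a_i$, and also into intervals $I'_j$ of lengths $b_j$. Then $p_{ij}(\theta)$ is the mass of $I_i\times I'_j$ under the Gaussian copula with correlation $\varrho$. The usual thresholds are the normal quantiles of the interval endpoints.

Allowing zero probabilities and $\varrho=\pm1$ makes the parameter space compact without changing the infimum of the loss. The *independence model* is the submodel $\varrho=0$, in which $p_{ij}=a_ib_j$.

### 2.2 Disparity estimators

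For a convex function $\rho$, the minimum disparity estimator minimizes

$$L(\theta,f)=\sum_{i,j}p_{ij}(\theta)\,\rho\!\left(\frac{f_{ij}}{p_{ij}(\theta)}\right),$$

with terms at $p_{ij}=0$ defined as limits. The estimator of Welz (2024) uses

$$\rho_c(x)=\begin{cases}x\log x & \text{if } x\le c,\\ x(\log c+1)-c & \text{if } x>c,\end{cases}$$

and I write $L_c$ for its loss. The term $-c$ makes $\rho_c$ continuous. It is missing from the display in that paper, but present in Welz et al. (2024).

The weight given to a cell with Pearson residual $x$ is described by

$$\psi(x)=x\rho'(x)-\rho(x)+\rho(0).$$

This is Lindsay's residual adjustment function, shifted to vanish at an empty cell. ML has $\psi(x)=x$, the Hellinger distance has $\psi(x)\propto\sqrt x$, and $\rho_c$ has $\psi(x)=\min(x,c)$.

## 3 Computational limits

### 3.1 Maximum likelihood estimation

In the independence model, the ML estimates are the margins of $f$. In the polychoric model with fixed $|\varrho|<1$, every cell probability is log-concave in the thresholds, because marginals of log-concave functions are log-concave (Prékopa, 1973). ML is therefore a one-dimensional search over convex programs.

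### 3.2 The clipped estimator of polychoric correlation

**Theorem 1** (The sign is NP-hard). *Fix $c\in(1,\infty)$. There are constants $\kappa,\varepsilon_0>0$, depending only on $c$, such that the following problem is NP-hard for every rational $\varepsilon\in(0,\varepsilon_0)$.*

*The input is a sample of size polynomial in $m$ whose table has the form*

$$f=(1-\varepsilon)\,p(\theta_*)+\varepsilon h,$$

*where $h$ is a probability table, and $\theta_*$ has correlation zero and gives every cell positive probability. One of the following two cases is promised to hold, and the task is to decide which.*

- *Every $\theta$ with $L_c(\theta,f)\le\min L_c(\cdot,f)+1/m$ has $\varrho>\kappa\varepsilon$.*
- *Every such $\theta$ has $\varrho<-\kappa\varepsilon$.*

The mechanism is as follows. Consider a category used almost only by contaminating respondents, so that each of its cells is nearly empty or clipped. ML would fix the probability of this category at about its observed frequency. The clipped loss is linear in that probability, up to a cap, so the estimator is free to accept or discard the category. Accepted categories pull on the column probabilities, and the decisions therefore interact. I arrange two groups of such categories that pull the correlation in opposite directions. Which group wins depends on whether a given graph has a large independent set.

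The hardness persists when the responses are drawn at random from the contaminated model.

**Corollary 1** (Random samples). *Let $c,\kappa,\varepsilon$ be as in Theorem 1, and let the input be $N=m^2$ independent draws from a distribution $f$ of the form in that theorem. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, for every such $f$ and with probability at least $3/4$, a number within $\kappa\varepsilon$ of the correlation at a global minimizer of the sample loss.*

### 3.3 Assumptions

To see what other disparities can achieve, I turn to the independence model.

**Assumption Set A.**

- **A.1** $\rho$ is convex and continuous on $[0,\infty)$, continuously differentiable on $(0,\infty)$, and not affine.
- **A.2** $\psi(x)=o(\sqrt x)$ as $x\to0$.
- **A.3** $\psi(x)=o(\sqrt x)$ as $x\to\infty$.

Assumption A.2 holds whenever $\psi$ has a finite derivative at zero, and A.3 holds whenever $\psi$ is bounded. The assumptions cover $\rho_c$ for every $c\in[1,\infty)$, the two-sided loss of Ruckstuhl & Welsh (2001) with a finite upper clip, and the negative exponential disparity.

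### 3.4 The square-root barrier

**Theorem 2** (Slower growth is NP-hard). *Grant Assumption Set A. There is a $\kappa>0$, depending only on $\rho$, with the following property. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every two-way table, a vector within $\ell_1$ distance $\kappa$ of the row probabilities of a global minimizer of $L$ in the independence model.*

Unlike those in Theorem 1, the hard tables in Theorem 2 have empty cells and are far from the model. The next result shows that Assumption A.3 cannot be weakened to $O(\sqrt x)$.

**Proposition 1** (Square-root growth is attainable). *Grant Assumption A.1, and let $\psi(x)/\sqrt x$ be nondecreasing. Then the loss of the independence model is jointly convex in $(a,b)$ for every table. This applies to*

$$\rho_c^*(x)=\begin{cases}x\log x & \text{if } x\le c,\\ x(\log c+2)-2\sqrt{cx} & \text{if } x>c,\end{cases}$$

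*which has $\psi(x)=\min(x,\sqrt{cx})$.*

Like $\rho_c$, the function $\rho_c^*$ equals the likelihood loss up to $c$, and its derivative is bounded above. Among losses that agree with ML up to $c$, a square root is thus the slowest order of growth that escapes Theorem 2.

## 4 Conclusion

Clipping Pearson residuals leaves the cost of evaluating the loss unchanged, but it makes minimization NP-hard. In the polychoric model, this affects the sign of the estimate under arbitrarily small contamination. In the independence model, a square-root tail restores convexity, and no slower order of growth is tractable under Assumptions A.1 and A.2, unless P = NP.

I leave three cases open: the polychoric model with $c=1$, the polychoric model with a square-root tail, and power divergences with $\psi(x)=x^\tau$ for $0<\tau<1/2$, which violate Assumption A.2.

## A Proofs

### A.1 Lemmas

**Lemma A.1.** *Grant Assumptions A.1 and A.3, and put $G(f,p)=\int_0^p\psi(f/y)\,dy$. Then*

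$$L(\theta,f)=\rho'(\infty)+\rho(0)-\sum_{i,j}G\big(f_{ij},p_{ij}(\theta)\big).$$

*The function $G$ is continuous, nondecreasing in both arguments, homogeneous of degree one, concave, and superadditive. Also, $G(0,p)=G(f,0)=0$. For $\rho_c$, it is*

$$G_c(f,p)=\begin{cases}cp & \text{if } cp\le f,\\ f\big(1+\log(cp/f)\big) & \text{otherwise.}\end{cases}$$

*Proof.* By convexity, $\psi$ is continuous and nondecreasing, with $\psi(0)=0$. The function $(\rho(x)-\rho(0))/x$ has derivative $\psi(x)/x^2$, which is integrable at infinity. Substituting $x=f/y$ gives

$$G(f,p)=f\rho'(\infty)+p\rho(0)-p\rho(f/p).$$

This is a linear function minus the perspective of a convex function, so it is concave and homogeneous, and hence superadditive. The other claims follow from the integral. ∎

**Lemma A.2** (Known hardness results).

*(i) For some $\mu\in(0,1/12)$, it is NP-hard to distinguish $\alpha(H)\ge n/3$ from $\alpha(H)\le(1/3-4\mu)n$, for graphs $H$ with $n$ vertices and maximum degree at most $6$.*

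*(ii) For every $R>1$ there is a $D$ such that approximating $\alpha(H)$ within a factor $R$ is NP-hard for graphs of maximum degree at most $D$.*

*Proof.* Part (ii) is due to Alon et al. (1995). For (i), Feige (1998) shows that it is NP-hard to distinguish satisfiable 3CNF formulas, with each variable in five clauses, from those in which every assignment violates a fixed positive fraction of the clauses. Take one vertex per literal occurrence, and join occurrences that share a clause or contradict each other. The degree is at most $6$, and $\alpha(H)$ is the largest number of simultaneously satisfiable clauses. ∎

**Lemma A.3.** *Fix a dyadic rational $\pi\in(0,1)$, and put*

$$\lambda=\lambda(\pi)=\frac{\min(\pi,1-\pi)}{11\max(\pi,1-\pi)}.$$

*Given a graph with $2n$ vertices, edge set $E$, and maximum degree at most $6$, one can construct in polynomial time a set $\Omega$ of even size, with $n^2\le|\Omega|=O(n^2)$, and functions $X_i:\Omega\to\{0,1\}$ with the following property. Under the uniform distribution, each $X_i$ has mean $\pi$, and*

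$$\operatorname{Var}\Big(\sum_i a_iX_i\Big)=\pi(1-\pi)W(a),\qquad W(a)=\sum_i a_i^2-2\lambda\sum_{\{i,k\}\in E}a_ia_k.$$

*In particular, $0\le W(a)\le2\sum_i a_i^2$ for every real vector $a$.*

*Proof.* Split $E$ greedily into $11$ matchings. Let $q\ge2n$ be the least power of two for which $\pi q$ is an integer, and identify the vertices with distinct elements of the field $\mathbb F_q$. For uniform $(y_0,y_1)\in\mathbb F_q^2$, the variables $U_i=y_0+y_1i$ are uniform and pairwise independent (Joffe, 1974). Label their values $0,\dots,q-1$.

Choose one of the matchings uniformly. Put $X_i=\mathbb 1\{U_i<\pi q\}$, except that $X_k=\mathbb 1\{U_i\ge(1-\pi)q\}$ when $\{i,k\}$ is in the chosen matching and $i<k$. Given the matching, matched pairs have covariance $-\min(\pi,1-\pi)^2$, and all other pairs are independent. Averaging over the matchings gives the variance formula. The upper bound on $W$ follows from $6\lambda<1$. ∎

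For the next lemma, let $k_\varrho$ be the Gaussian copula density. Define the conditional row and column probabilities

$$R_i(w)=\int_{I_i}k_\varrho(u,w)\,du,\qquad C_j(u)=\int_{I'_j}k_\varrho(u,w)\,dw.$$

Let $z_i$ and $v_j$ be the averages of $\Phi^{-1}$ over $I_i$ and $I'_j$, interpreted as point values for intervals of length zero.

**Lemma A.4.** *Fix $\omega\in(0,1/4)$. Suppose that $|\varrho|\le1/10$, and that the first and last row and column each have probability at least $\omega/2$. Then $z_i,v_j=O(1)$ and, for $w\in[\omega/2,1-\omega/2]$,*

$$p_{ij}=a_ib_j\big(1+\varrho z_iv_j+O(\varrho^2)\big),\qquad R_i(w)=a_i\big(1+O(|\varrho|)\big),\qquad R_i'(w)=O(|\varrho|a_i).$$

*The analogous bounds hold for $C_j$. All constants depend only on $\omega$.*

*Proof.* With $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(w)$,

$$k_\varrho(u,w)=(1-\varrho^2)^{-1/2}\exp\left\{\frac{2\varrho xy-\varrho^2x^2-\varrho^2y^2}{2(1-\varrho^2)}\right\}.$$

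The exponent is at most $(x^2+y^2)/19$, and differentiation in $\varrho$ adds polynomial factors. Hence $k_\varrho=1+\varrho xy+O(\varrho^2e^{(x^2+y^2)/4})$. For $w$ in the stated range, also $|k_\varrho-1|+|\partial_wk_\varrho|=O(|\varrho|e^{x^2/4})$.

Every row interval either lies in $[\omega/2,1-\omega/2]$ or has length at least $\omega/2$. The average of $e^{x^2/4}$ over it is therefore bounded, and the same holds for columns. Integrating gives the result. ∎

### A.2 Proof of Theorem 1

**Constants.** Let $\mu$ be as in Lemma A.2(i), and put $\bar c=c/(1-\varepsilon)$. Fix a rational $\omega$ with $0<\omega<\min(1/4,\,1/c,\,1-1/c)$ that is small enough for (4) below. Put $\pi_0=(1/c-\omega)/(1-2\omega)\in(0,1)$, and fix a rational $\chi$ with $0<\chi\le\mu\lambda(\pi_0)/2$. These constants depend only on $c$.

Given $\varepsilon$, choose a dyadic $\pi$ such that

$$t:=\bar c\big(\omega+(1-2\omega)\pi\big)-1\qquad\text{satisfies}\qquad\Big|\,t-\Big(\tfrac13-2\mu\Big)\frac{\varepsilon}{2-\chi}\Big|\le\varepsilon^2.$$

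As $\varepsilon\to0$, one has $\pi\to\pi_0$. So $\chi\le\mu\lambda(\pi)$ for small $\varepsilon$.

**The table.** Let $H$ be an instance from Lemma A.2(i) with $n\ge\varepsilon^{-3}$ vertices. The rows, in order, are

> main row 1, block $-$, main row 2, block $+$, main row 3.

Each block consists of $n$ *auxiliary rows*. Identify block $+$ with the vertices of $H$, regard block $-$ as isolated vertices, and apply Lemma A.3 to the resulting graph.

The columns, in order, are a left column, $n^2$ *periods* of middle columns each indexed by $\Omega$, and a right column. Let $b^0_j=\omega$ for the two end columns, and divide $1-2\omega$ equally among the middle columns.

For an auxiliary row $i$, let $X_{ij}$ be $0$ in the left column, $1$ in the right column, and the value from Lemma A.3 in a middle column. Let $\pi_j$ be $0$, $1$, and $\pi$ in these three cases, respectively.

Let $\theta^0$ have correlation zero, probability $1/3$ on each main row, and column probabilities $b^0$. Put $p^0=p(\theta^0)$, and define

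$$\bar f_{rj}=p^0_{rj}=b_j^0/3\quad\text{on main rows }r,\qquad \bar f_{ij}=\bar c\,\eta_i\,b^0_jX_{ij}\quad\text{on auxiliary rows }i.$$

Here $\eta_i=\eta$ in block $+$ and $\eta_i=(1-\chi)\eta$ in block $-$. The value $\eta$ is chosen so that the auxiliary rows have total mass $\varepsilon/(1-\varepsilon)$, that is,

$$(1+t)(2-\chi)\,n\eta=\varepsilon/(1-\varepsilon).$$

Then $f^0=(1-\varepsilon)\bar f$ is a rational probability table of the form $(1-\varepsilon)p^0+\varepsilon h$. By Lemma A.1,

$$L_c(\theta,f^0)=1+\log c-(1-\varepsilon)F(\theta),\qquad F(\theta)=\sum_{i,j}G_{\bar c}\big(\bar f_{ij},p_{ij}(\theta)\big).$$

**Claim.** *There are $\kappa,\kappa'>0$, depending only on $c$, such that the following holds for all small $\varepsilon$.*

- *If $\alpha(H)\ge n/3$, then $\max_{\varrho\le\kappa\varepsilon}F\le\max F-\kappa'\varepsilon^2/n$.*
- *If $\alpha(H)\le(1/3-4\mu)n$, then $\max_{\varrho\ge-\kappa\varepsilon}F\le\max F-\kappa'\varepsilon^2/n$.*

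It suffices to prove the Claim along an arbitrary sequence of pairs $(\varepsilon,H)$ with $\varepsilon\to0$ and $n\ge\varepsilon^{-3}$. In Steps 1–4, the symbols $o$ and $O$ refer to this sequence and are uniform over cells. Note that $n\eta\asymp\varepsilon$ and $n^{-2}=o(n\eta^2)$.

Call $\theta$ *regular* if

$$\varrho=o(1),\qquad a_r=\tfrac13+o(1),\qquad b_j=b_j^0(1+o(1)),\qquad a_i\le\eta_i(1+o(1))$$

for all main rows $r$, columns $j$, and auxiliary rows $i$. Write $s_-$ and $s_+$ for the total probabilities of the two blocks, and $s=s_-+s_+$. At a regular $\theta$, one has $s=O(\varepsilon)$ and $\sum_ia_i^2=O(n\eta^2)$, where the sum is over auxiliary rows.

Let $\hat\theta$ maximize $F$ over $\{\varrho\le\kappa\varepsilon\}$ in the first case of the Claim, and over $\{\varrho\ge-\kappa\varepsilon\}$ in the second.

**Step 1: $\hat\theta$ is regular.** Since $\theta^0$ is feasible,

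$$L_c(\hat\theta,f^0)\le L_c(\theta^0,f^0)=1+\log c-G_c(1-\varepsilon,1)=o(1).$$

Merging the cells into any set and its complement does not increase the loss, by superadditivity. The two-cell loss is continuous on $[0,1]^2$ and vanishes only on the diagonal. Hence $p(\hat\theta)$ is within $o(1)$ of $f^0$, and of $p^0$, in total variation.

Thus $a_r\to1/3$, $s\to0$, and both end columns have probability $\omega+o(1)$. The cell in main row 1 and the left column has probability $\omega/3+o(1)$. The Gaussian copula is continuous and strictly increasing in $\varrho$, so $\varrho=o(1)$. Lemma A.4 therefore applies.

Next, put $e_{ij}=\partial_pG_{\bar c}(\bar f_{ij},p_{ij})$. This equals $\min(\bar f_{ij}/p_{ij},\bar c)$, and it is zero when $\bar f_{ij}=0$. Define

$$D_j(w)=\sum_ie_{ij}R_i(w),$$

where the sum is over all rows.

Suppose that column $j'$ has positive width and shares an endpoint $w$ with column $j$, so that any columns between them have width zero. Moving a short interval at $w$ from $j'$ to $j$ changes $F$ at rate $D_j(w)-D_{j'}(w)$. Optimality gives $D_j(w)\le D_{j'}(w)$, with equality if $j$ also has positive width.

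The functions $D_j$ of the middle columns of positive width therefore join into one continuous function. By Lemma A.4, its derivative is $O(|\varrho|)$, so it equals $d+o(1)$ for some number $d$. A middle column of width zero has $D_j\le d+o(1)$.

On the other hand, put $x_j=b_j^0/b_j\in(0,\infty]$. Lemma A.4 and $s=o(1)$ give

$$D_j(w)=\min(x_j,\bar c)+o(1).$$

The middle columns have total width $1-2\omega+o(1)$, so one of them has $x_j\le1+o(1)$. Hence $d\le1+o(1)<c$. It follows that no middle column has width zero, and that $x_j=d+o(1)$ for all of them. Comparing total widths gives $d=1+o(1)$, so $b_j=b^0_j(1+o(1))$.

Apply the same argument to the rows, using $\sum_je_{ij}C_j(u)$ for $u\in[1/4,3/4]$. This quantity is $1+o(1)$ on main rows, and hence on every auxiliary row of positive width. On such a row, $e_{ij}\le\bar f_{ij}/p_{ij}$ bounds it by $(1+t)(1+o(1))\eta_i/a_i$. Therefore $a_i\le\eta_i(1+o(1))$.

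**Step 2: one block is selected, and it determines the sign.** At a regular $\theta$, no main cell is clipped, because $c>1$. Define

$$F^{\rm lin}(\theta)=1+\log\bar c+\sum_{r,j}p^0_{rj}\log\frac{p_{rj}}{p^0_{rj}}+\bar c\sum_{i,j}X_{ij}p_{ij}.$$

From here on, $r$ ranges over main rows and $i$ over auxiliary rows. Then

$$F(\theta)\le F^{\rm lin}(\theta),\quad\text{with equality if }a_i\le(1-\chi/4)\eta_i\text{ for all }i.\tag{1}$$

Indeed, that condition gives $\bar cp_{ij}\le\bar f_{ij}$ whenever $X_{ij}=1$.

Write $a_r=(1+\xi_r)/3$ and $b_j=b^0_j(1+\beta_j)$. Let $\langle\cdot\rangle$ denote the $b^0$-weighted average over columns, and put

$$\Delta^2=\varepsilon^2+\tfrac13\sum_r\xi_r^2+\langle\beta^2\rangle+\varrho^2.$$

Let $z^0$ and $v^0$ be the values of $z$ and $v$ at $\theta^0$. Then $z=z^0+o(1)$ and $v=v^0+o(1)$. On the two blocks, $z_i^0=\pm\zeta$, where $\zeta=\Phi^{-1}(2/3)$.

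By Lemma A.4, the relative deviations $d_{rj}=p_{rj}/p^0_{rj}-1$ satisfy

$$d_{rj}=\xi_r+\beta_j+\varrho z_r^0v_j^0+o(|\xi_r|+|\beta_j|+|\varrho|).$$

The three leading terms are orthogonal under $p^0$, since $\langle\beta\rangle=\langle v^0\rangle=\sum_rz^0_r=0$. Also, $\sum p^0_{rj}d_{rj}=-s$ exactly. Hence

$$\sum_{r,j}p^0_{rj}\log(1+d_{rj})=-s-\tfrac12\Big(\tfrac13\sum_r\xi_r^2+\langle\beta^2\rangle+V\varrho^2\Big)+o(\Delta^2),\tag{2}$$

where $V=\tfrac13\sum_r(z_r^0)^2\,\langle(v^0)^2\rangle$. The number $V$ lies between two positive absolute constants. For the lower bound, $1/2$ is a column boundary, so $\langle|v^0|\rangle$ is the mean absolute value of a standard normal variable.

Put $u_j=\bar c\pi_j-(1+t)$, which has $\langle u\rangle=0$, and put $\nu=\langle uv^0\rangle=\bar c\,\phi(\Phi^{-1}(\omega))$. Lemma A.4 gives

$$\bar c\sum_{i,j}X_{ij}p_{ij}=(1+t)s+s\langle u\beta\rangle+\zeta\nu\varrho\,(s_+-s_-)+o(\Delta^2).\tag{3}$$

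In the two cross terms, I replaced $X_{ij}$ by $\pi_j$. By Lemma A.3 and the Cauchy–Schwarz inequality, this costs $O(\Delta(\sum_ia_i^2)^{1/2})=O(\Delta\varepsilon/\sqrt n)=o(\Delta^2)$.

Let $B=\zeta^2\nu^2/V$ and $\Lambda=1-\langle u^2\rangle-B$. On middle columns, $u_j=\bar c\omega(2\pi-1)$, and $|u_j|\le\bar c$ on end columns. So $\langle u^2\rangle$ and $B$ tend to zero with $\omega$, uniformly for small $\varepsilon$. I choose $\omega$ so that

$$1-\mu\le\Lambda\le1.\tag{4}$$

With $\omega$ fixed, $B$ is bounded away from zero. Put $s_0=t/\Lambda$. By the choice of $t$ and (4), eventually

$$(\tfrac13-3\mu)\,n\eta\le s_0\le(\tfrac13-\mu)\,n\eta.\tag{5}$$

Fix $\kappa>0$ so that $\zeta\nu s_0/V\ge2\kappa\varepsilon$ for all small $\varepsilon$.

Add (2) and (3), use $\frac13\sum_r\xi_r=-s$, and complete the squares. This gives

$$F^{\rm lin}(\theta)=1+\log\bar c+\tfrac12\Lambda s_0^2-\tfrac12\mathcal D(\theta)+o(\Delta^2),$$

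where

$$\mathcal D=\Lambda(s-s_0)^2+4Bs_+s_-+\tfrac13\sum_r(\xi_r+s)^2+\langle(\beta-su)^2\rangle+V\Big(\varrho-\frac{\zeta\nu}{V}(s_+-s_-)\Big)^2.$$

There are two regular points with $\mathcal D=0$ that spread $s_0$ evenly over one block. They satisfy (1) with equality, and their correlations are $\pm\zeta\nu s_0/V$. Each of the two constraint sets contains one of them.

Since $\Delta^2=O(\varepsilon^2+\mathcal D)$, optimality of $\hat\theta$ implies $\mathcal D(\hat\theta)=o(\varepsilon^2)$. Thus one block has probability $s_0+o(\varepsilon)$, and the other has probability $o(\varepsilon)$. The constraint on $\varrho$ forces the former to be block $-$ in the first case of the Claim, and block $+$ in the second.

**Step 3: the gain from arranging a block.** For regular $\theta$, let $\bar\theta$ be obtained by giving all columns of each period their average width $\bar b_j$. Let $F^{\rm av}(\bar\theta)$ be $F^{\rm lin}(\bar\theta)$ with $X_{ij}$ replaced by $\pi_j$.

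The value $F^{\rm av}$ depends on the auxiliary rows only through $s_-$ and $s_+$. It is also unchanged by the *reflection* that reverses the order of the row probabilities and changes the sign of $\varrho$.

For a middle column $j$, let $w_j$ be the left endpoint of its period. Put

$$y_j=b_j/\bar b_j-1,\qquad \ell_j=\bar c\sum_iR_i(w_j)(X_{ij}-\pi).$$

Both $y$ and $\ell$ sum to zero over each period. Moreover, $y_j=o(1)$ and $\ell_j=O(\varepsilon)$.

A period has width $O(n^{-2})$. By Lemma A.4, the cell probability of any row in column $j$ is therefore its conditional probability at $w_j$, times $b_j(1+O(n^{-2}))$. Summing over middle columns gives

$$F^{\rm lin}(\theta)-F^{\rm av}(\bar\theta)=\sum_j\Big[b_j^0\log(1+y_j)+\bar b_jy_j\ell_j\Big]+O(n^{-2}).$$

The terms linear in $y$ from the logarithm cancel within each period. The sum is thus at most $(\tfrac12+o(1))\sum_jb^0_j\ell_j^2$, and it has this value when $y=\ell$.

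Now apply Lemma A.3 in each period, using $R_i(w_j)=a_i(1+o(1))$. With $K=(1-2\omega)\bar c^2\pi(1-\pi)/2$, the result is

$$F^{\rm lin}(\theta)\le F^{\rm av}(\bar\theta)+KW(a)+o(n\eta^2),\tag{6}$$

with equality up to $o(n\eta^2)$ when $y=\ell$. The vector $\ell$ is determined by $\bar\theta$, and the choice $y=\ell$ gives a regular parameter.

**Step 4: comparison with the other block.** I construct a competitor $\theta'$ from $\hat\theta$ as follows.

1. Average the column widths within periods, and reflect. This preserves the block totals but exchanges them.
2. Spread the total $o(\varepsilon)$ evenly over its block.
3. In the other block, give rows probability $(1-\chi/4)\eta_i$ one at a time until the total $s_0+o(\varepsilon)$ is used, with at most one row partly filled.
4. Set $y=\ell$.

Then (1) and (6) are tight at $\theta'$, and $F^{\rm av}$ has the same value as for $\hat\theta$. Hence

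$$F(\theta')-F(\hat\theta)\ge K\big(W(a')-W(\hat a)\big)-o(n\eta^2).\tag{7}$$

Suppose that $\alpha(H)\ge n/3$. Then $\hat\theta$ selects block $-$, so regularity gives

$$W(\hat a)\le\sum_i\hat a_i^2\le(1-\chi)\eta s_0+o(n\eta^2).$$

The competitor selects block $+$. By (5) and $\chi\le\mu$, it needs at most $n/3$ rows, and I take them from an independent set. Therefore

$$W(a')\ge(1-\chi/4)\eta s_0-o(n\eta^2).$$

Suppose instead that $\alpha(H)\le(1/3-4\mu)n$. Then $\hat\theta$ selects block $+$. Put $x_i=\min(\hat a_i/\eta,1)$ on this block, and include each vertex independently with probability $x_i$. Deleting one endpoint of every included edge leaves an independent set, so

$$\sum_ix_i-\sum_{\{i,k\}\in E}x_ix_k\le\alpha(H).$$

By (5), the edge sum is at least $(\mu-o(1))n$. Using $\chi\le\mu\lambda$ and $s_0\le n\eta$,

$$W(\hat a)\le\eta s_0-2\lambda\mu n\eta^2+o(n\eta^2)\le(1-2\chi)\eta s_0+o(n\eta^2).$$

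The competitor selects block $-$, which has no edges and enough rows by (5). Therefore

$$W(a')\ge(1-\chi/4)(1-\chi)\eta s_0-o(n\eta^2)\ge(1-5\chi/4)\eta s_0-o(n\eta^2).$$

In both cases, the right-hand side of (7) is at least $\tfrac34K\chi\eta s_0-o(n\eta^2)$. This is at least a constant times $\varepsilon^2/n$, which proves the Claim.

**Step 5: positive cells.** Now fix a small rational $\varepsilon$, and let $n$ be large. The table has $m\asymp n^5$ cells, so the Claim gives a gap in $L_c$ of at least a constant times $m^{-1/5}$.

The function $G_c(\cdot,p)$ is nondecreasing and concave, and it vanishes at zero. Together with superadditivity, this gives, for every probability table $f'$ and every $\theta$,

$$|L_c(\theta,f')-L_c(\theta,f^0)|\le\sum_{i,j}G_c\big(|f'_{ij}-f^0_{ij}|,p_{ij}\big)\le G_c\big(\|f'-f^0\|_1,1\big).\tag{8}$$

If $\|f'-f^0\|_1\le2m^{-1/3}$, this bound is $O(m^{-1/3}\log m)=o(m^{-1/5})$. Every parameter within $1/m$ of the minimum for $f'$ then has $\varrho>\kappa\varepsilon$ in the first case of the Claim, and $\varrho<-\kappa\varepsilon$ in the second.

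Finally, obtain $\theta_*$ from $\theta^0$ by mixing its row distribution with the uniform one, with weight $1/m$ on the latter. Put $f=(1-\varepsilon)p(\theta_*)+\varepsilon h$. Then $\|f-f^0\|_1\le2/m$, and all cells have positive probability under $\theta_*$. The entries of $f$ have a common denominator that is polynomial in $n$, so $f$ is the table of a sample of polynomial size. The construction takes polynomial time, and Lemma A.2(i) completes the proof. ∎

### A.3 Proof of Corollary 1

Draw $N=m^2$ responses from the table $f$ of Step 5. Their table $\hat f$ has expected $\ell_1$ distance at most $\sqrt{m/N}=m^{-1/2}$ from $f$. By Markov's inequality, $\|\hat f-f\|_1\le m^{-1/3}$ with probability at least $1-m^{-1/6}$.

On this event, the conclusion drawn from (8) applies to $\hat f$. The sign of any number within $\kappa\varepsilon$ of a minimizing correlation then decides the problem in Lemma A.2(i). An algorithm as in the corollary would thus solve an NP-hard problem with bounded error. ∎

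### A.4 Proof of Theorem 2

**One diagonal cell.** Let $G$ be as in Lemma A.1, and put $\gamma(t)=G(1,t^2)$. By Assumptions A.2 and A.3, $\gamma(t)/t\to0$ as $t\to0$ and as $t\to\infty$. So $\gamma(t)/t$ attains a maximum $\sigma>0$ on a compact set $T\subset(0,\infty)$, and

$$G(f,p)\le\sigma\sqrt{fp}.\tag{9}$$

The same assumptions give $\psi(x)=O(\sqrt x)$ on all of $[0,\infty)$.

On $T$, one has $\gamma'(t)=\sigma$, that is, $t\psi(t^{-2})=\sigma/2$. Choose a compact neighborhood $\mathcal N\subset[t_-,t_+]^2$ of $\{(t,t):t\in T\}$, with $t_->0$ rational, on which

$$x\,\psi\big(1/(xy)\big)\ge\sigma/4.\tag{10}$$

There are constants $\kappa_1,\kappa_2>0$ such that

$$G(1,xy)\le(\sigma/2-\kappa_1)(x+y)\qquad\text{for }(x,y)\notin\mathcal N,\tag{11}$$

$$G\big(1,x(y+t_-)\big)-G(1,xy)\ge\kappa_2\qquad\text{for }(x,y)\in\mathcal N.\tag{12}$$

For (11), the ratio $G(1,xy)/(x+y)$ can approach $\sigma/2$ only if $x/y\to1$ and $\sqrt{xy}$ approaches $T$. Inequality (12) follows from (10), monotonicity, and compactness.

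**The table.** Take $D$ from Lemma A.2(ii) with $R=3t_+/t_-$. Let $H$ have $n$ vertices and degrees $d_i\le D$. Let $k$ be an integer with $n/(D+1)\le k\le n$, and put $r=\lfloor t_-k\rfloor$ and $\delta=n^{-2}$. In this proof, $o$ and $O$ refer to $n\to\infty$.

The table has total weight $r^2$, placed as follows.

- Each vertex $i$ has a row and an *own column*, which meet in a cell of weight $1+\delta d_i$.
- Each nonadjacent pair $e=\{i,l\}$ has a *pair column*, with weight $\delta$ in rows $i$ and $l$.
- The remaining weight, $r^2-n-\delta n(n-1)$, goes into $O(n^2)$ *filler cells*. Each has weight at most $1/4$ and a row and column to itself.

All other cells are empty. The weights can be taken to be multiples of $1/(4n^2)$, so this is the table of a sample of polynomial size.

Rescale the row and column probabilities to $x=ra$ and $y=rb$. By homogeneity, minimizing $L$ amounts to maximizing the sum $F_H(x,y)$ of $G(\text{weight},xy)$ over all cells, where $x$ and $y$ each sum to $r$. Let $F_\emptyset$ be the objective for the edgeless graph, with the same filler cells. It is invariant under permutations of the vertices.

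**Step 1: shape of a maximizer.** Let $(x,y)$ maximize $F_H$, and put $S=\{i:(x_i,y_i)\in\mathcal N\}$.

Pick $t_0\in T$, and spread both vectors evenly over $\lceil r/t_0\rceil\le k$ vertices. This shows that $\max F_H\ge\sigma r-o(n)$.

For an upper bound, use (9). By the Cauchy–Schwarz inequality, the pair columns contribute at most $\sigma r\sqrt{2\delta n}=o(n)$. The extra weights $\delta d_i$ contribute at most $\delta D\sigma r=o(n)$. A filler cell contributes at most $\sigma(x+y)/4$. Together with (11), these bounds imply that the rows outside $S$ carry mass $o(n)$. Hence

$$\sum_{i\notin S}x_i=o(n),\qquad \frac{t_-}{t_+}k-o(n)\le|S|\le k.\tag{13}$$

The argument also applies to $F_\emptyset$.

**Step 2: edges inside $S$ are costly.** Split the own column of each vertex $i$ proportionally into one part of weight $1$ and $d_i$ parts of weight $\delta$. Their widths are $\tilde y_i=y_i/(1+\delta d_i)$ and $\delta\tilde y_i$, respectively. By homogeneity, the objective does not change.

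For each edge $\{i,l\}$, merge one small part from each endpoint into a pair column. The result is a feasible point for $F_\emptyset$, and no term decreases. If both endpoints lie in $S$, the term in row $i$ increases by

$$\delta\Big[G\big(1,x_i(\tilde y_i+\tilde y_l)\big)-G(1,x_i\tilde y_i)\Big]\ge\delta(\kappa_2-o(1)),$$

by (12) and uniform continuity. Writing $e(S)$ for the number of edges inside $S$,

$$\max F_H+\delta(\kappa_2-o(1))\,e(S)\le\max F_\emptyset.\tag{14}$$

**Step 3: a large independent set avoids this cost.** Suppose that $\alpha(H)\ge k$. Take a maximizer $(x,y)$ of $F_\emptyset$. By (13), its vertices can be permuted so that its set $S$ is independent in $H$.

Consider a pair column $e=\{i,l\}$ with $y_e>0$. By optimality, the derivative of $F_\emptyset$ in $y_e$ is at least its derivative in the own column of a vertex in $S$. The latter is at least $\sigma/4$ by (10). Since $\psi(x)=O(\sqrt x)$, the former is $O(\sqrt{\delta(x_i+x_l)/y_e})$. Hence

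$$y_e=O\big(\delta(x_i+x_l)\big).$$

For every edge $e=\{i,l\}$ of $H$, label the endpoints so that $l\notin S$, and add $y_e$ to the own column of $i$. This gives a feasible point for $F_H$. By superadditivity and monotonicity, only the terms $G(\delta,x_ly_e)$ are lost. By (9), the Cauchy–Schwarz inequality, and (13), their sum is at most

$$O(\delta)\sum_{\{i,l\}}\sqrt{x_l(x_i+x_l)}\le O(\delta)\Big(D\sum_{l\notin S}x_l\Big)^{1/2}(Dr)^{1/2}=o(\delta n).$$

Thus $\max F_H\ge\max F_\emptyset-o(\delta n)$. By (14), every maximizer of $F_H$ has $e(S)=o(n)$.

**Step 4: recovering an independent set.** Put $\kappa=t_-/(4(D+1)t_+)$. Suppose that an algorithm returns $\hat a$ within $\ell_1$ distance $\kappa$ of the row probabilities of a maximizer. Let $\hat S$ be the set of vertices with $r\hat a_i\ge t_-/2$. By (13),

$$|S\setminus\hat S|\le2\kappa k,\qquad|\hat S\setminus S|\le2\kappa k+o(n).$$

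Delete one endpoint of every edge inside $\hat S$. If $\alpha(H)\ge k$, the remaining independent set has size at least

$$|S|-2\kappa k-e(S)-D|\hat S\setminus S|\ge\frac{t_-}{2t_+}k-o(n).$$

For large $n$, this is at least $k/R$.

Run the procedure for every admissible $k$, and keep the largest independent set found. Since $k=\alpha(H)$ is admissible, this approximates $\alpha(H)$ within a factor $R$ in polynomial time. By Lemma A.2(ii), P = NP. ∎

### A.5 Proof of Proposition 1

For $f>0$, put $\varphi_f(t)=t^2\big(\rho(f/t^2)-\rho(0)\big)$, and put $\varphi_0=0$. With $x=f/t^2$,

$$\varphi_f'(t)=-2\sqrt f\;\frac{\psi(x)}{\sqrt x}.$$

This derivative is nonpositive and nondecreasing in $t$, so $\varphi_f$ is convex and nonincreasing. The map $(a_i,b_j)\mapsto\sqrt{a_ib_j}$ is concave. Therefore

$$L=\rho(0)+\sum_{i,j}\varphi_{f_{ij}}\big(\sqrt{a_ib_j}\big)$$

is convex in $(a,b)$, with boundary values given by limits.

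The function $\rho_c^*$ is continuously differentiable and convex. Direct calculation gives $\psi(x)=\min(x,\sqrt{cx})$, so $\psi(x)/\sqrt x=\min(\sqrt x,\sqrt c)$ is nondecreasing. ∎
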